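# An Optimal Load Bound for Hard Real-Time DAG Jobs via Uniprocessor Emulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a multiprocessor's capacity must be given up before the precedence constraints of directed acyclic graph (DAG) jobs can be ignored in schedulability analysis. We give an online scheduler for $M\ge2$ unit-speed processors that knows a work budget for each job but not its DAG. It emulates any job-level fixed-priority schedule of one processor of speed $v\in[1,M)$. Every job finishes by its uniprocessor completion time, or within $\frac{M+v-2}{M-v}$ times its own critical-path length of its release.

Consequently, if critical paths are at most a fraction $\sigma$ of the relative deadlines, all deadlines are met whenever the demand-based load is at most $\frac{M-(M-2)\sigma}{1+\sigma}$. For every $M\ge2$ and $\sigma\in(0,1)$, no scheduler, even an offline one, has a larger bound on arbitrary job sets. For large $M$ and small $\sigma$, the fraction of capacity lost is about $2\sigma$, whereas global EDF loses about $2\sqrt\sigma$ however it orders the subtasks of a DAG. The scheduler shares processors fractionally. A version using only whole processors lowers the load bound by at most 2.

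## 1 Introduction

A DAG job exposes more parallelism than a sequential job with the same work, yet DAG task systems have been harder to guarantee. Dong and Liu [1] drew attention to this mismatch. They sought a run-time policy under which the analysis could largely disregard the graph. Their Lazy-Cpath policy reorders the subtasks inside each DAG and keeps global EDF (GEDF) between DAGs.

A small example shows a difficulty that such reordering cannot remove. There are four processors and two jobs.

- $J_1$ has window $[0,24]$. It consists of one subtask of length 11 followed by 32 parallel unit subtasks.
- $J_2$ has window $[11,25]$ and is a single subtask of length 7.

Each critical path is half of its window, and one processor of speed 2 would meet both deadlines. GEDF uses one processor until time 11 and then gives all four to $J_1$ until time 19, so $J_2$ misses its deadline. Job $J_1$ fell behind because of its own structure and caught up at the expense of $J_2$.

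In this paper we let each job run behind or ahead of a simulated uniprocessor, and we reserve separate capacity for catching up and for getting ahead. The resulting guarantee for a job involves no graph parameter other than its own critical-path length.

**Overview of related work.** For sequential implicit-deadline tasks, GEDF satisfies the density test $U_{sum}\le M-(M-1)u_{max}$ [2]. The test of [1] extends it to DAGs but inflates the utilizations. Capacity augmentation bounds for implicit-deadline DAG tasks are reported in [3], [4] for GEDF and federated scheduling. Fractional processor allocations are used in [5], [6].

For general deadlines, Bonifaci et al. [7] prove a speedup bound of $2-1/M$ for GEDF, with a test that inspects the DAGs. Ueter et al. [8] reduce DAG tasks to sequential reservations using only work and critical-path length, and obtain speedup $3+2\sqrt2$.

The closest result to ours concerns sequential jobs. Fisher and Baruah [9] showed that jobs of density at most $\delta$ are *feasible* if their load is at most $\frac{M-(M-2)\delta}{1+\delta}$. The expression in our test is theirs. We show that it holds for DAG jobs with critical-path density in place of density, that it is achievable online without seeing the DAGs, and that it is then exactly tight. For comparison, the GEDF load test of Baruah and Baker [10] for sequential tasks allows about $M(1-\delta)^2$.

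For total response time at speed $1+\epsilon$, Agrawal et al. [11] give an $O(1/\epsilon^3)$-competitive algorithm for DAG jobs of unknown work. Fox and Moseley [12] obtain $O(1/\epsilon)$ for sequential jobs of known size. Without extra speed, non-clairvoyant DAG schedulers can lose a factor $\Omega(M)$ on maximum response time [13].

Two of our tools are standard. Tracking lead and lag against an ideal schedule comes from fair queueing (see [14]), and the critical-path argument is Graham's [15].

**Our contributions.** We introduce the *Credit–Debt policy* and prove that it emulates any priority-driven uniprocessor schedule job by job (Theorem 1). With EDF as the emulated policy, it schedules every set of DAG jobs whose critical paths are at most $\sigma$ times their relative deadlines and whose load $\Lambda$ satisfies

$$\Lambda\le v_\sigma:=\frac{M-(M-2)\sigma}{1+\sigma}. \tag{1}$$

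This is Theorem 2. Attaining (1) exactly uses either fractional sharing, or known execution times and integral releases. Without either, $\Lambda\le v_\sigma-2$ suffices.

Bound (1) is optimal for arbitrary job sets. It is also optimal for arbitrary-deadline sporadic tasks whose DAGs may vary between jobs, among deterministic schedulers that cannot see the DAGs (Theorem 4). GEDF attains only $(1-\sqrt\sigma)^2M+O(1)$ under any intra-DAG order (Theorem 5).

We add two shorter results. When work is known at release, the emulation is $(1+\epsilon)$-speed $(1+2/\epsilon)$-competitive for total response time (Corollary 1). For implicit deadlines, a simple placement of the reservations of [8] achieves the uninflated density test $U_{sum}\le M-(M-1)\sigma$ (Theorem 3).

## 2 System Model

There are $M\ge2$ identical unit-speed processors. Preemption and migration are free.

An *instance* is a set of dag-jobs, finitely many of which are released in any bounded interval. Dag-job $J_j$ has a release time $r_j\ge0$, a budget $C_j$, and a finite DAG of subtasks whose positive execution times sum to at most $C_j$. An unfinished subtask of a released job is *ready* once its predecessors are complete. We write $d_j$ for the deadline of $J_j$ and $f_j$ for its completion time.

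**Definition 1 (cp-density).** The critical-path length $L_j$ is the largest total execution time of a path in $J_j$. The *cp-density* of $J_j$ is $L_j/(d_j-r_j)$.

**Definition 2 (Load).** The load of an instance is

$$\Lambda=\sup_{a<b}\ \frac1{b-a}\sum_{j:\,[r_j,d_j]\subseteq[a,b]}C_j .$$

A sporadic task $\tau_i$ releases dag-jobs with budget $C_i$ and relative deadline $D_i$, at least $p_i$ time units apart. Its jobs may have different DAGs. If $D_i>p_i$, they may execute concurrently, as in [7]. The load of a task system is

$$\sup_{t>0}\frac{\mathrm{dbf}(t)}t,\qquad \mathrm{dbf}(t)=\sum_i\max\Big\{0,\Big\lfloor\frac{t-D_i}{p_i}\Big\rfloor+1\Big\}C_i .$$

It bounds the load of every instance that the system generates. For implicit deadlines ($D_i=p_i$) it equals $U_{sum}=\sum_iu_i$, where $u_i=C_i/p_i$.

A *fluid* schedule runs ready subtasks at rates in $[0,1]$ that sum to at most $M$. An *ordinary* schedule uses only the rates 0 and 1. Our infeasibility results hold for fluid schedules too.

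An online scheduler is *structure-oblivious* if it learns a job's budget and its deadline or priority at release, and afterwards sees only which subtasks become ready and when they finish.

**Definition 3 (Reference schedule).** Fix a total priority order on the jobs whose restriction to the released jobs is known online. The *reference schedule of speed $v$* treats $J_j$ as a sequential job of size $C_j$. It runs the highest-priority incomplete released job on one processor of speed $v$. Let $f_j^*$ be the completion time of $J_j$ in this schedule.

EDF, task-level fixed priorities and FIFO are of this form. So is shortest-remaining-processing-time (SRPT), because it never reverses the order of two pending jobs. We use the classical fact that the EDF reference meets all deadlines if $\Lambda\le v$ [16], [17].

## 3 Processor Allocation: The Credit–Debt Policy

Fix $v\in[1,M)$ and let

$$\gamma=(M-v)/2 .$$

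The policy uses capacity $v$ to follow the reference, $\gamma$ to get ahead of it, and $\gamma$ to catch up with it.

### 3.1 The Credit–Debt Policy

The scheduler simulates the reference and keeps three quantities for each released job:

- the *new work* $n_j$, executed by neither the reference nor the platform;
- the *credit* $a_j$, executed by the platform only;
- the *debt* $b_j$, executed by the reference only.

At release, $n_j=C_j$ and $a_j=b_j=0$. Debt is recorded in *bills*. Each bill has an owner and a balance, and $b_j$ is the total balance of the bills owned by $J_j$.

Let $h_j$ be the number of ready subtasks of $J_j$. Once $J_j$ is complete we set $h_j=1$, and any capacity given to it is left idle. This consumes unused budget. Thus $h_j\ge1$ for every released job.

**The Credit–Debt policy.** At each instant, let $J_k$ be the job that the reference is running, if any.

1. *Shortfall.* If $J_k$ exists and $a_k=0$, put $z=\max\{0,v-h_k\}$. Otherwise put $z=0$.
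2. *Main pass.* Offer capacity $v+\gamma-z$ to the jobs with $n_j>0$, in priority order. Job $J_j$ takes $x_j$, the smaller of $h_j$ and the capacity left. Jobs with $n_j=0$ have $x_j=0$.
3. *Debt pass.* Offer capacity $\gamma+z$ to the bills with positive balance, **newest first**. A bill owned by $J_j$ takes as much of the capacity left as it can without raising the total allocation of $J_j$ above $h_j$.

The two passes offer $v+2\gamma=M$ in total. A job allocated $y\le h_j$ runs any $\lfloor y\rfloor$ ready subtasks at rate 1 and, if $y$ is fractional, one more at rate $y-\lfloor y\rfloor$.

The accounts evolve by

$$n_j'=-x_j-z\,\mathbf 1_{j=k},\qquad a_j'=x_j-(v-z)\,\mathbf 1_{j=k}. \tag{2}$$

Each maximal interval in which $z>0$ and $k$ is constant opens a new bill owned by $J_k$. The bill starts at balance 0 and grows at rate $z$ during that interval. Every bill is paid down at the rate it takes in the debt pass.

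**Example 1.** Apply the policy to the two jobs of Section 1, with $v=2$ and $\gamma=1$. The EDF reference runs $J_1$ until time 21.5 and $J_2$ until time 25.

During $[0,11)$ we have $h_1=1$ and $z=1$, so $J_1$ accumulates a bill of 11. From time 11 it takes three processors in the main pass and one in the debt pass. Its new work runs out at time 18, after which it keeps only the debt processor, and it finishes at 22. Job $J_2$ runs during $[18,25)$. Both deadlines are met.

### 3.2 Basic Properties of the Policy

**Lemma 1.** The policy has the following properties.

(a) All accounts are nonnegative. The work of $J_j$ remaining in the reference is $n_j+a_j$, and its budget remaining on the platform is $n_j+b_j$.

(b) We have $0\le z\le v-1$. While $z>0$, we have $x_k=h_k$, so no bill of $J_k$ is paid down.

(c) The rates are piecewise constant. On a finite instance with $N$ subtasks in total, they change $O(N)$ times.

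(d) If $v$ and $\gamma$ are integers, the schedule is ordinary.

*Proof.* By (2), $n_j+a_j$ falls at rate $v$ when $j=k$ and is constant otherwise. Also, $n_j+b_j$ falls at the total rate allocated to $J_j$. This gives the identities in (a).

Suppose $a_k=0$. Then $n_k>0$. Every job with new work is incomplete in the reference, so $J_k$ comes first in the main pass and $x_k=\min\{h_k,v+\gamma-z\}$.

- If $h_k<v$, then $x_k=h_k=v-z$, and $a_k$ stays at 0.
- If $h_k\ge v$, then $z=0$ and $x_k\ge v$, so $a_k'\ge0$.

Hence credit never becomes negative. New work and balances decrease only while positive. This proves (a), and together with $h_k\ge1$ it proves (b).

For (c), cut time into phases at releases, subtask completions, reference completions, and instants at which some $n_j$ reaches 0. There are $O(N)$ phases. Within a phase, $k$, every $h_j$ and the set of jobs with new work are fixed. By the two cases above, $z$ changes at most once in a phase, namely when $a_k$ reaches 0 with $h_k<v$. So each phase opens at most one bill. The only other rate changes occur when a bill is paid off, which happens at most once per bill. For an infinite instance, apply this count to the jobs released before any given time.

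For (d), every $h_j$ is an integer, so $z$ and all allocations are integers. ∎

## 4 Schedulability Analysis

A job that finishes later than in the reference must own an unpaid bill. We split the job's lifetime at the moment that bill was opened and prove the same inequality on both sides.

### 4.1 Served and Waiting Time

**Definition 4 (Served and waiting).** A released, incomplete job $J_j$ is *served* when all its ready subtasks run at rate 1, and is *waiting* otherwise. Let $S_j(a,b)$ and $W_j(a,b)$ be its served and waiting time in $[a,b)$.

These play the role of the executing and non-executing critical-path intervals of [1], but need no particular subtask order.

**Lemma 2 (cf. [15]).** In any schedule, $S_j(r_j,t)\le L_j$ for all $t$.

*Proof.* Every longest path of remaining execution time starts at a ready subtask. The length of such a path therefore falls at rate 1 while the job is served, and it never rises. ∎

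### 4.2 Window-based Analysis

We begin with the window before a bill is opened.

**Lemma 3.** If a bill owned by $J_j$ is opened at time $t_0<f_j$, then

$$\gamma\,W_j(r_j,t_0)\le(v-1)\,S_j(r_j,t_0).$$

*Proof.* Let $H$ consist of $J_j$ and all jobs of higher priority, and let $A(t)$ be the total credit of the released jobs in $H$. The function $A$ is continuous, and $A(r_j)\ge0$.

At time $t_0$ the reference runs $J_j$, and $a_j=0$. Every other released job of $H$ is then complete in the reference, so it has no credit by Lemma 1(a). Hence $A(t_0)=0$.

Since $n_j(t_0)>0$ and $n_j$ never increases, $n_j>0$ throughout $[r_j,t_0)$. In this window, therefore, $J_j$ takes part in the main pass and the reference runs a job of $H$. By (2),

$$A'=\sum_{i\in H}x_i-(v-z).$$

If $x_j<h_j$, the jobs of $H$ exhaust the main pass, and $A'=(v+\gamma-z)-(v-z)=\gamma$. This case includes every instant at which $J_j$ waits. If $x_j=h_j$, then $x_j\ge1$ and $A'\ge-(v-1)$.

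Integrating over the window gives

$$0\ge A(t_0)-A(r_j)\ge\gamma\,W_j(r_j,t_0)-(v-1)\,S_j(r_j,t_0).\qquad∎$$

The window after $t_0$ is where the newest-first order matters.

**Lemma 4.** Suppose a bill $\beta$ owned by $J_j$ is opened at $t_0$ and has positive balance at a time $t<f_j$. Then

$$\gamma\,W_j(t_0,t)<(v-1)\,S_j(t_0,t).$$

*Proof.* By Lemma 1(b), the balance of $\beta$ first increases strictly and afterwards never increases. It is therefore positive throughout $(t_0,t]$.

Let $B$ be the total balance of $\beta$ and all bills opened after it. Then $B(t_0)=0<B(t)$. All debt created after $t_0$ goes to these bills, so $B'=z-y$, where $y$ is the capacity they take in the debt pass.

Suppose $J_j$ is waiting. Then $\beta$ was not limited by $h_j$, so it took all the capacity that reached it. Only newer bills precede $\beta$ in the pass. Hence $y=\gamma+z$ and $B'=-\gamma$.

At all other instants, $B'\le z\le v-1$. Integrating gives

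$$0<B(t)\le(v-1)\,S_j(t_0,t)-\gamma\,W_j(t_0,t).\qquad∎$$

**Theorem 1 (Emulation).** Let $1\le v<M$, and take any instance and any reference schedule of speed $v$. The Credit–Debt policy is structure-oblivious, and its fluid schedule satisfies, for every job,

$$f_j\le\max\Big\{f_j^*,\ r_j+\frac{M+v-2}{M-v}\,L_j\Big\}. \tag{3}$$

The schedule is ordinary if $M-v$ is an even integer.

*Proof.* The policy uses only releases, budgets, priorities and the numbers $h_j$, so it is structure-oblivious. The last claim is Lemma 1(d).

Suppose $J_j$ is incomplete at a time $t\ge f_j^*$. By Lemma 1(a), $n_j(t)=0$ and $n_j(t)+b_j(t)>0$. So $J_j$ owns a bill with positive balance at $t$. Adding the inequalities of Lemmas 3 and 4 for this bill gives

$$\gamma\,W_j(r_j,t)<(v-1)\,S_j(r_j,t).$$

By Lemma 2,

$$t-r_j=S_j(r_j,t)+W_j(r_j,t)<\Big(1+\frac{v-1}\gamma\Big)L_j=\frac{M+v-2}{M-v}\,L_j .$$

Thus $J_j$ cannot be incomplete at the time on the right of (3). ∎

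Theorem 1 assumes nothing about the load or about the critical paths of other jobs. A job with an excessively long critical path cannot invalidate the guarantee of another.

### 4.3 A Load-based Schedulability Test

**Theorem 2.** Let $0<\sigma\le1$, and consider an instance whose cp-densities are at most $\sigma$. All deadlines are met online in each of the following cases.

(a) If $\Lambda\le v_\sigma$, they are met by a structure-oblivious fluid scheduler.

(b) If $\Lambda\le v_\sigma-2$, they are met by a structure-oblivious ordinary scheduler.

(c) If $\Lambda\le v_\sigma$, releases are integral, and each job's DAG and execution times are known at its release, they are met by an ordinary scheduler. This scheduler may preempt at non-integral times.

*Proof.* (a) Use the EDF reference with $v=v_\sigma\in[1,M)$. Then $f_j^*\le d_j$. Substituting (1) gives $\frac{M+v-2}{M-v}=\frac1\sigma$, and $r_j+L_j/\sigma\le d_j$. Now apply Theorem 1.

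(b) Let $\gamma=\lceil(M-v_\sigma)/2\rceil$ and $v=M-2\gamma$. Then $0<\Lambda<v\le v_\sigma$, so $v$ is a positive integer. The factor in (3) increases with $v$ and is therefore at most $1/\sigma$. Theorem 1 applies and gives an ordinary schedule.

(c) At each integer $t$, compute the schedule of (a) on $[t,t+1)$. By Lemma 1(c), it has finitely many pieces of constant rates. The subtasks running in a piece are all ready at its start, and their rates are at most 1 and sum to at most $M$. McNaughton's wrap-around rule [18] executes the same amounts within that piece on whole processors. No completion is delayed. ∎

The proof of (a) uses the load only to obtain $f_j^*\le d_j$. Any uniprocessor test for a priority-driven policy, such as fixed-priority response-time analysis, can therefore be applied at speed $v_\sigma$ in its place.

Since $v_\sigma\ge M\frac{1-\sigma}{1+\sigma}$, condition (1) holds whenever both $\Lambda/M$ and $\sigma$ are at most $1/(1+\sqrt2)$.

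**Response-time objectives.** Theorem 1 is also useful without deadlines. A scheduler is *$s$-speed $c$-competitive* if, on processors of speed $s$, its cost is at most $c$ times the optimum on equally many unit-speed processors.

**Corollary 1.** Suppose each $C_j$ is the exact work of $J_j$, and let $0<\epsilon\le1$ and $s\ge1$. Let the cost be a monotone norm of the response times. If a priority-driven policy is $s$-speed $c$-competitive on one processor, then its fluid emulation is $s(1+\epsilon)$-speed $(c+2/\epsilon)$-competitive for DAG jobs on $M$ processors. In particular, emulating SRPT is $(1+\epsilon)$-speed $(1+2/\epsilon)$-competitive for total response time.

*Proof.* Run the reference at absolute speed $sM$. Relative to the platform's processors, this is $v=M/(1+\epsilon)\ge1$. By (3), the response time of $J_j$ is at most the larger of its reference response time and

$$\frac{2+\epsilon}{\epsilon}\cdot\frac{L_j}{s(1+\epsilon)}\le\frac{2L_j}\epsilon .$$

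One processor of speed $M$ can reproduce any schedule of $M$ unit-speed processors, so the reference costs at most $c\cdot\mathrm{OPT}$. Each response time in the optimum is at least $L_j$, so the vector $(L_j)$ has norm at most $\mathrm{OPT}$. The triangle inequality gives the claim. For total response time, SRPT has $s=c=1$ [19]. ∎

**The density test for implicit deadlines.** When $D_i=p_i$, load is additive over tasks, and a static placement does better than (1).

**Theorem 3.** Let $0<\sigma<1$. An implicit-deadline sporadic DAG task system with cp-densities at most $\sigma$ has an ordinary online schedule meeting all deadlines if

$$U_{sum}\le M-(M-1)\sigma. \tag{4}$$

The scheduler runs EDF over reservations on each processor and needs only $\sigma$ and the pairs $(C_i,p_i)$. For no scheduler can the right side of (4) be increased.

The proof is in the appendix. The test of [1] requires $\sum_i\eta_i\le M-(M-1)\sigma_k$ for every task $\tau_k$, where $\eta_i\ge u_i$ and $\sigma_k$ is the cp-density of $\tau_k$. Every system it accepts therefore satisfies (4) with $\sigma=\max_k\sigma_k$.

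## 5 Tightness and Comparison with GEDF

**Theorem 4.** Let $M\ge2$, $0<\sigma<1$ and $V>v_\sigma$.

(a) There are two dag-jobs, with cp-densities at most $\sigma$ and load at most $V$, whose deadlines no schedule meets.

(b) There is a single arbitrary-deadline sporadic task of load at most $V$ on which every deterministic structure-oblivious scheduler misses a deadline, for some sequence of DAGs of cp-density at most $\sigma$.

*Proof.* Put $\alpha=\sigma/(1-\sigma)$, so that $v_\sigma=(M+2\alpha)/(1+2\alpha)$. By continuity, there are $0<g<2\alpha$ and $\xi>0$ with

$$\frac{M+g+2\xi}{1+g}\le V .$$

Note that $g<\sigma(2+g)$. A *block* is a set of $N$ equal parallel subtasks, where $N$ will be large.

(a) Job $J_1$ has window $[0,1+g/2]$. It consists of one subtask of length $g/2$ followed by a block of work $M/2+\xi$. Job $J_2$ has window $[g/2,1+g]$ and the same two parts in the opposite order.

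The load is $(M+g+2\xi)/(1+g)\le V$. As $N$ grows, both cp-densities tend to $g/(2+g)<\sigma$. Both blocks must execute inside $[g/2,1+g/2]$. This interval has capacity $M$, while the blocks have work $M+2\xi$.

(b) Take $p=1+g$, $D=2+g$ and $C=M+g+2\xi$. Since $D\ge p$, the load is $C/p\le V$. Release job $k=0,1,\dots$ at time $kp$.

Each job is a series of blocks, of work at most $\xi$ each and $M+2\xi$ in total, with one subtask of length $g$ inserted into the series. Its critical path has length $g+(M+2\xi)/N$, which is at most $\sigma D$ for large $N$.

In job $k$, insert the long subtask directly after the first block that the scheduler finishes at or after time $kp+1$. If all blocks finish earlier, put it last. The scheduler is deterministic and sees only ready subtasks, so this rule defines a fixed instance.

Suppose all deadlines are met. Job $k-1$ is due at $kp+1$, so only job $k$ can run in $[kp+1,(k+1)p)$, an interval of length $g$. There it can execute at most one block and the long subtask. The work done in each period is thus at most $M+\xi+g=C-\xi$.

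The first $K$ jobs are due by $Kp+1$, so $KC\le K(C-\xi)+M$. This fails for $K>M/\xi$. ∎

We next show that reordering subtasks within GEDF cannot reach (1) when $M$ is large. Here GEDF serves ready subtasks in the order of their dag-jobs' deadlines, with ties broken by task index as in [1]. It idles no processor while a ready subtask waits. An *intra-DAG order* is any rule for choosing among the ready subtasks of one dag-job. Lazy-Cpath is an example.

**Theorem 5.** Let $0<\sigma<1$. Under every intra-DAG order, GEDF meets all deadlines if cp-densities are at most $\sigma$ and $\Lambda\le(1-\sqrt\sigma)^2M$. For every $\rho>(1-\sqrt\sigma)^2$, there is a constrained-deadline sporadic task system, with fixed DAGs, cp-densities at most $\sigma$ and load at most $\rho M+1$, on which GEDF misses a deadline under every intra-DAG order.

The proof is in the appendix. The table gives the largest normalized load $\Lambda/M$ that each scheduler guarantees on arbitrary job sets as $M\to\infty$.

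| $\sigma$ | 0.01 | 0.1 | 0.25 | 0.5 |
|---|---|---|---|---|
| GEDF, any intra-DAG order | 0.810 | 0.468 | 0.250 | 0.086 |
| Credit–Debt (optimal) | 0.980 | 0.818 | 0.600 | 0.333 |

## 6 Conclusion

With fractional sharing, $M$ processors can stand in for one priority-driven processor of speed $v_\sigma$, for every job whose critical path is at most a fraction $\sigma$ of its window. The emulation is online and needs no knowledge of the graphs. On arbitrary job sets, the speed $v_\sigma$ cannot be raised.

This optimality is among conditions on load and cp-density. The test is not exact for individual instances, and we do not claim to improve the speedup bound of [7]. For sporadic tasks with constrained deadlines, Theorems 2 and 3 place the best load bound between $v_\sigma$ and $M-(M-1)\sigma$. These differ by a factor of at most $1+\sigma$, and we leave the exact value open.

## Appendix

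**Proof of Theorem 3.** The reservation mechanism and its budget condition are those of [8, Theorem 1]. We add the placement.

*Placement.* Fill the processors one after another, each to utilization 1. Task $\tau_i$ starts with demand $u_i$. If its remaining demand fits on the current processor, place it there. Otherwise give it all the free capacity of that processor, move to the next processor, add $\sigma$ to its remaining demand, and repeat. If a task exactly fills a processor, the next task starts on the next processor with no addition.

At most $M-1$ additions are made on the way to processor $M$. If that processor filled with demand still unplaced, we would have $M<U_{sum}+(M-1)\sigma$, contrary to (4). So each task receives shares on some number $m_i$ of processors, and these shares total $u_i+(m_i-1)\sigma$.

*Execution.* At each release of $\tau_i$, each of its shares $y$ creates a reservation on its processor, with budget $yp_i$ and the deadline of the dag-job. Each processor has utilization at most 1, so EDF completes all reservations on time. A running reservation executes a ready subtask of its job if one is available, and otherwise spends its budget idly.

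While the job is incomplete, budget is spent idly only when the job is served, and then at rate at most $m_i-1$. By Lemma 2, at most $(m_i-1)\sigma p_i$ is lost. The total budget is $C_i+(m_i-1)\sigma p_i$, so the job finishes by its deadline.

*Tightness.* Take one task of period 1. It consists of a subtask of length $s<\sigma$ followed by many equal parallel subtasks of total work slightly above $M(1-s)$. The task is infeasible and has cp-density at most $\sigma$. Its utilization can be made arbitrarily close to $M-(M-1)\sigma$. ∎

**Proof of Theorem 5.**

*Sufficiency.* This is the window-extension argument of [20], [7]. Suppose $J_j$ misses its deadline $d$, and consider only jobs of priority at least that of $J_j$. Let $I(a,b)$ be the time in $[a,b)$ during which fewer than $M$ processors run these jobs. At such times, all of them that are pending are served.

Put $q=\sqrt\sigma$. By Lemma 2, $I(r_j,d)\le q(d-r_j)$. Let $t_0\le r_j$ be the least real number with $I(t_0,d)\le q(d-t_0)$. It exists because $q<1$ and nothing runs before time 0. By minimality, $I(r,t_0)>q(t_0-r)$ for all $r<t_0$.

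A job released at $r<t_0$ and incomplete at $t_0$ therefore has $q(t_0-r)<\sigma(d-r)$, by Lemma 2. This gives $d-r<(d-t_0)/(1-q)$. So all jobs pending in $[t_0,d)$ have their windows in one interval of length $(d-t_0)/(1-q)$. They execute at least $M(1-q)(d-t_0)$ work in $[t_0,d)$, and $J_j$ has work left. Hence $\Lambda>M(1-q)^2$.

*Construction.* Choose $s\in(0,\sigma)$ and $\theta<\min\{\rho,1\}$ with $\theta>(1-\sqrt s)^2$. Define $D_0=D_1=1$ and, for $k\ge1$,

$$w_{k-1}=\theta(D_{k-1}-D_k),\qquad D_{k+1}=(1-s)D_k-w_{k-1}.$$

The characteristic polynomial $\lambda^2-(1-s+\theta)\lambda+\theta$ has non-real roots, because $(1-\sqrt\theta)^2<s$. The sequence therefore oscillates, and there is a least $K$ with $D_{K+1}\le0$. We have $K\ge2$. By induction, $D_1>\dots>D_K>0$ and $w_1,\dots,w_{K-1}>0$.

For $1\le k\le K$, task $\tau_k$ has period 1 and relative deadline $D_k$. For $k<K$, it consists of a *head* of length $sD_k$ followed by $M(N+1)$ parallel subtasks of length $w_k/N$. Task $\tau_K$ consists only of a head of length $\sigma D_K$. Choose $N$ so large that

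$$w_k/N\le(\sigma-s)D_k\ \ (k<K),\qquad \theta(1+1/N)\le\rho,\qquad 2K/N<sD_K .$$

The first condition makes all cp-densities at most $\sigma$.

For $k<K$ we have $sD_k\le D_k-D_{k+1}$, so $\tau_k$ has work at most $(\rho M+1)(D_k-D_{k+1})$. Thus $\tau_k,\dots,\tau_K$ together have work at most $(\rho M+1)D_k$. This gives $\mathrm{dbf}(t)\le(\rho M+1)t$ for $t\le1$. The identity $\mathrm{dbf}(t+1)=\mathrm{dbf}(t)+\mathrm{dbf}(1)$ extends the bound to all $t$.

*The deadline miss.* Release one job $J_k$ of each task at $r_k=1-D_k$. All deadlines equal 1, so priorities follow the indices. For $k<K$ we have $r_{k+1}=r_k+w_{k-1}+sD_k$. Let $c_k$ be the completion time of the head of $J_k$.

First, all jobs before $J_k$ are complete by $r_k+w_{k-1}+2(k-1)/N$. This is trivial for $k=1$. If it holds for some $k<K$, then $J_k$ has top priority from that time on, so

$$c_k\le r_{k+1}+2(k-1)/N. \tag{5}$$

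After the time on the right of (5), its parallel subtasks need at most a further $(N+2)w_k/N\le w_k+2/N$ under any order. This proves the statement for $k+1$.

Second, $c_k\ge r_{k+1}$ for all $k<K$. This holds for $k=1$, since $c_1=s=r_2$. Assume it for some $k<K$. By (5) and the choice of $N$, the head of $J_{k+1}$ is released but unfinished at $c_k$.

Throughout $[c_k,c_k+w_k)$, job $J_k$ has more than $Mw_k/N$ work left, and hence more than $M$ ready subtasks. So $J_{k+1}$ does not run in this interval, and

$$c_{k+1}\ge r_{k+1}+w_k+(\text{length of the head of }J_{k+1}).$$

If $k+1<K$, the right side equals $r_{k+2}$, which continues the induction. If $k+1=K$, we obtain

$$c_K\ge r_K+w_{K-1}+\sigma D_K>1-D_{K+1}\ge1,$$

so $J_K$ misses its deadline. ∎
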